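# Minimax Limits of Online Projected Calibration under Gradual Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Online projected calibration tracks the simulator parameter that best fits a drifting physical system. The recursive method of Xu and Park updates this parameter with a likelihood that omits the model discrepancy, and their analysis leaves the resulting error floor unevaluated. We determine, up to constant factors, the minimax mean squared error for the current parameter. We assume a smooth identifiable simulator, a uniform design distribution, and one observation per step with Gaussian noise of level $0\le\sigma\le1$. The response stays near a nominal simulator run and moves by at most a small amount $v$ per step.

Put $w=v^{-d/(\alpha+d)}$ for responses of Hölder smoothness $\alpha\ge1$ on $[0,1]^d$, and $w=M$ for a set of $M$ inputs with $1\ll M\ll 1/v$. With independent inputs and no noise, the minimax error has order $v^2w^{4/3}$ for $d\ge2$, order $v^2w^{4/3}(\log w)^{-2/3}$ for $d=1$, and order $v^2w\log w$ on the finite set. Under the best input design it has order $v^2w$ in all three cases. We give matching bounds for every $\sigma\in[0,1]$. By comparison, for an additive offset parameter with independent inputs on the cube, a discrepancy-free filter without restarts has worst-case error at least of order $v^{2/3}$, even when there is no noise.

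## 1 Introduction

A calibrated simulator differs from the system it describes by a discrepancy function [6]. Projected calibration separates this function from the simulator parameter by defining the parameter as an $L_2$ projection [13, 14]. In a digital twin the system drifts, so the projection must be tracked from a data stream.

Xu and Park [15] propose Bayesian Recursive Projected Calibration (BRPC) for this task. It filters the parameter with a discrepancy-free likelihood and then fits the discrepancy to the residuals. Their coupled tracking bound [15, Theorem 2] contains a remainder $r_{\theta,t}$ for the parameter update, which enters through an assumption. It is natural to ask how small the parameter error can be made, either within this architecture or outside it.

When measurement noise dominates, the answer is the classical smoothing rate. In calibration, however, the discrepancy may be much larger than the noise. The synthetic benchmark of [15] has noise level $0.2$ and is built on an example whose discrepancy has root mean square near $2$. At a random input, an unmodeled discrepancy acts as extra noise. Unlike noise, it can be learned, but what is learned expires as the system drifts. We quantify this trade-off.

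**Contributions.** Our results hold in the local, single-observation model of Section 3.

**(i) A floor for discrepancy-free updates.** Suppose that the inputs are independent on a cube and that the effect of the parameter does not depend on some input coordinate. Then no tuning of the BRPC parameter filter without restarts has worst-case error below order $v^{2/3}$ (Proposition 1).

**(ii) The minimax rate with independent inputs.** We prove matching bounds over all estimators, including the logarithmic factors (Theorem 1). For $d\ge2$, it is optimal to feed a fitted response back as a control variate. For $d=1$ and for finite input sets, rare pairs of nearby observations give a further gain.

**(iii) The minimax rate over all designs.** A nonadaptive design that revisits recent inputs is optimal among all adaptive designs (Theorem 2). On the cube and without noise, it beats independent sampling by a polynomial factor. The static problem has no such gap [7].

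For example, when $\alpha=d=1$ and $\sigma=0$, the three rates are
$$v^{2/3},\qquad v^{4/3}\{\log(1/v)\}^{-2/3},\qquad v^{3/2}.$$

## 2 Related Work

**Offline calibration and randomized integration.** Tuo and Wu [13] show that least-squares calibration loses a constant factor in efficiency at a fixed noise level. For a static function observed at $n$ noiseless points, the optimal squared integration error is $n^{-1-2\alpha/d}$, by Bakhvalov [1]. Krieg, Novak and Sonnleitner [7] prove that independent uniform points attain this rate. Blanchet, Chen, Lu and Ying [2] treat vanishing noise with regression-adjusted control variates. These are the closest results to ours. Our pilot estimator is a variant of the construction in [7], and our lower bound $v^2w$ adapts Bakhvalov's argument.

**Tracking and repeated sampling.** The noise term $(\sigma^2v)^{2/3}$ in our rates is the usual pointwise rate for a Lipschitz signal [12]. Chen and Gao [3] obtain rates of this kind for integrals over submanifolds at fixed noise. Measuring change by revisiting units goes back to survey sampling [9]. The same idea drives recursive gradient estimators [8], dynamic trace estimation [4] and its recent extension [5]. Our design uses this idea. With independent inputs, revisits cannot be arranged, and we are not aware of earlier minimax rates for that case at small noise.

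**Estimation from close pairs.** Statistics built on pairs of nearby design points, and lower bounds based on their rarity, appear in the estimation of nonlinear functionals and variances [10, 11]. Here the functional is locally linear, and pairs contribute at many time lags at once. Our lower bounds use the method of two fuzzy hypotheses [12] with a prior built for this multiscale structure.

## 3 Problem Setup

The input space $\Omega$ is either $[0,1]^d$ with $d\ge1$ or a set of $M$ operating settings. We label the finite case $d=0$. Let $F$ be the uniform distribution on $\Omega$, and let $\|\cdot\|_2$ be the $L_2(F)$ norm.

On the cube, fix $\alpha\ge1$. The Hölder norm $\|\cdot\|_{(\alpha)}$ bounds all derivatives up to order $\lceil\alpha\rceil-1$, together with the $(\alpha-\lceil\alpha\rceil+1)$-Hölder seminorm of the highest ones. On the finite set, $\|\cdot\|_{(\alpha)}$ denotes the supremum norm.

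We index observations by their *age* $u$, so that $u=0$ is the present:
$$y_u=\zeta_u(x_u)+\sigma\epsilon_u,\qquad 0\le u<T,$$
where the $\epsilon_u$ are independent standard normal variables. The target is the current projected parameter
$$\theta_0=\Pi(\zeta_0),\qquad \Pi(\zeta)=\operatorname*{arg\,min}_{\theta\in\Theta}\|\zeta-y_s(\cdot,\theta)\|_2^2 .$$
We subtract the nominal run $y_s(\cdot,0)$ from the simulator and from all responses. Thus $y_s(\cdot,0)=0$.

**Assumption 1 (Smooth identifiable simulator).** The set $\Theta\subset\mathbb R^p$ is a closed ball centered at $0$. The $\theta$-derivatives of $y_s$ up to order $p+1$ are continuous in $\theta$ and bounded by $A$. For some $\kappa>0$,
$$\|y_s(\cdot,\theta)-y_s(\cdot,\theta')\|_2\ge\kappa|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).$$
The first component $\psi$ of $\nabla_\theta y_s(\cdot,0)$ satisfies $\|\psi\|_{(\alpha)}\le A$.

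**Assumption 2 (Gradual drift).** The path $(\zeta_u)$ is fixed in advance and lies in the class $\mathcal Z$ defined by
$$\|\zeta_u\|_{(\alpha)}\le B,\qquad \|\zeta_u-\zeta_{u+1}\|_\infty\le v .$$
Here $0<B\le B_0$, where $B_0$ is the simulator-dependent constant of Lemma 1.

The bound on $B$ makes the projection unique and stable. For a simulator that is linear in $\theta$, any $B$ is allowed once $\Theta$ is large enough.

Define
$$w=\begin{cases}v^{-d/(\alpha+d)},&d\ge1,\\ M,&d=0,\end{cases}\qquad \Delta=vw,\qquad \lambda=\frac{\sigma}{v},\qquad L=1+\log_+\frac{w}{1+\lambda}.$$
During $w$ steps the response drifts by at most $\Delta$. On the cube, $\Delta=w^{-\alpha/d}$ is also the interpolation error of $w$ points. So $w$ is the useful memory for learning the response without noise.

Constants $c,C$, and those implicit in $\asymp$, depend only on $d,\alpha,p,A,\kappa,\Theta,B$. In particular, they do not depend on $v,\sigma,M$ or $T$. All results hold in the range
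$$0\le\sigma\le1,\qquad w\ge w_0,\qquad \Delta\le\Delta_0,\qquad T\ge C_0/v,\tag{1}$$
for suitable constants $w_0,\Delta_0,C_0$ of this kind. On the cube, the two middle conditions say that $v$ is small.

Let $\mathcal R_{\rm iid}$ be the infimum of $\sup_{\mathcal Z}\mathbb E|\hat\theta-\theta_0|^2$ over all randomized estimators when the inputs are independent with law $F$. Let $\mathcal R_{\rm des}$ be the infimum over estimators and designs. A design may choose each input using older observations and independent randomness.

## 4 Tracking with Independent Inputs

### 4.1 Discrepancy-free parameter updates

The BRPC parameter filter receives observation $u$ only through the function $\theta\mapsto (y_u-y_s(x_u,\theta))^2$. If the normalized simulator does not depend on some coordinate of $x$, the filter never sees that coordinate. An additive offset, $y_s(x,\theta)=\theta$, is the simplest example.

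**Proposition 1 (Discrepancy-free floor).** *Let Assumptions 1 and 2 and (1) hold, with $d\ge1$ and independent inputs. Suppose that $y_s(x,\theta)$ does not depend on the first coordinate of $x$. Every estimator that uses only the responses and the other input coordinates satisfies*
$$\sup_{\mathcal Z}\mathbb E|\hat\theta-\theta_0|^2\ge c\,v^{2/3}.$$

*Interpretation.* The bound covers the BRPC parameter filter, started from a fixed prior and run without restarts. It holds for every transition kernel, tempering weight and number of particles. The particle error $\mathcal E_{\theta,t}$ of [15] dominates the mean squared error of the particle mean, so it obeys the same floor. More accurate sensors do not lower this floor.

### 4.2 The minimax rate

**Theorem 1 (Independent inputs).** *Under Assumptions 1 and 2 and (1),*
$$\mathcal R_{\rm iid}\asymp(\sigma^2v)^{2/3}+\begin{cases}v^2w^{4/3},&d\ge2,\\[2pt] v^2w^{4/3}L^{-2/3},&d=1,\\[2pt] v^2M\log M+(\sigma v^2M)^{2/3},&d=0.\end{cases}$$

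*Interpretation.* For $d\ge2$, the rate is $\{(\sigma^2+\Delta^2)v\}^{2/3}$. Only the part of the discrepancy that cannot be learned in time acts as noise. The floor in Proposition 1 is therefore of minimax order when $\sigma$ is bounded below, and is suboptimal by an unbounded factor as $\sigma,v\to0$.

A heuristic explains the three cases. An old observation predicts a new one to accuracy $\eta\Delta$ if it is at most $\eta w$ steps old and, on the cube, lies within distance $\eta w^{-1/d}$. Such a partner exists with probability of order $\eta^{1+d}$ and multiplies the precision by $\eta^{-2}$. Scale $\eta$ thus contributes $\eta^{d-1}$. The coarsest scale dominates for $d\ge2$, all scales contribute equally for $d=1$, and close pairs change the exponent for $d=0$.

### 4.3 Estimators that attain the rate

Each estimator builds a signed measure $\hat\mu$ that approximates $\zeta_0\,dF$. Writing $\hat\mu(\varphi)=\int\varphi\,d\hat\mu$, it returns
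$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\big\{\|y_s(\cdot,\theta)\|_2^2-2\hat\mu(y_s(\cdot,\theta))\big\}.\tag{2}$$
A pilot estimate $g$ of the response is fitted to observations of age at least $N$ (Lemma 3). Put $r_u=y_u-g(x_u)$. The window lengths $n$ and $N$ are specified in Appendix B.

**Control variate.** For a block of ages $E\subset[0,N)$, let
$$\hat\mu_E(\varphi)=\int\varphi g\,dF+\frac1{|E|}\sum_{u\in E}\varphi(x_u)r_u.\tag{3}$$
The choice $E=[0,n)$ is optimal when $d\ge2$ or $\lambda\ge w/4$.

**Matched pairs for $d=1$.** Take $N$ to be a power of two. Let $\ell$ range over the $J$ powers of two in $[\max(n,\lambda),N/2]$. For an age $t\in[\ell,2\ell)$, let $Q_t$ be the dyadic interval of length $h_\ell=\ell/N^2$ that contains $x_t$. Put $K_t=\mathbf 1_{Q_t}/(J\ell h_\ell)$ and
$$\hat\mu(\varphi)=\int\varphi\Big(g+\sum_t r_tK_t\Big)dF+\frac1n\sum_{u<n}\varphi(x_u)S_u,\qquad S_u=\sum_tK_t(x_u)(r_u-r_t).\tag{4}$$

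**Chained repeats for $d=0$.** Let $E_{-1}=[0,n)$ and $E_j=[2^j\ell_0,2^{j+1}\ell_0)$ for $0\le j\le k$. Set
$$\hat\mu=\hat\mu_{E_k}+\sum_{j=0}^kU_j,\qquad U_j(\varphi)=\frac{M}{|E_{j-1}||E_j|}\sum_{u\in E_{j-1}}\sum_{t\in E_j}\mathbf 1\{x_u=x_t\}\varphi(x_u)(y_u-y_t).\tag{5}$$
This starts from an old but accurate estimate and carries it to the present through chance repeats.

## 5 Tracking with Designed Inputs

Let $\ell=\lceil\max(1,\lambda)\rceil$. For every $u\ge0$, draw independently a point $\tilde x_u\sim F$, a fair bit $b_u$, and a lag $\tau_u$ uniform on $\{1,\dots,\ell\}$. The *revisiting design* is
$$x_u=\tilde x_u\ \text{ if } b_u=1,\qquad x_u=\tilde x_{u+\tau_u}\ \text{ if } b_u=0.\tag{6}$$
It does not use the responses, and each input has law $F$.

**Theorem 2 (Optimal design).** *Under Assumptions 1 and 2 and (1), for every $d\ge0$,*
$$\mathcal R_{\rm des}\asymp(\sigma^2v)^{2/3}+v^2w .$$
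*The design (6) attains this rate.*

*Interpretation.* On the cube, $v^2w=w^{-1-2\alpha/d}$. This is the optimal static error for $w$ noiseless measurements, all taken at the present instant. Revisiting recovers it from measurements spread over $w$ steps.

**Choosing a design.** When $\sigma\ge\Delta$, independent inputs are optimal up to constants. When $\sigma=0$, they lose a factor of order $w^{1/3}$ for $d\ge2$, a factor $w^{1/3}(\log w)^{-2/3}$ for $d=1$, and a factor $\log M$ on a finite set.

## 6 Conclusion

We determined how accurately the current projected parameter can be tracked under gradual drift in the model of Section 3. At small noise, the discrepancy-free floor can be lowered by using the fitted response in the parameter update, then by exploiting close pairs when $d\le1$, and finally by revisiting inputs. The lower bounds show that no estimator or design improves further by more than a constant factor. Adaptation to an unknown drift speed remains open.

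# Appendix

**Appendix organization.** Appendix A reduces calibration to integration and constructs the pilot. Appendix B proves the upper bounds in Theorems 1 and 2. Appendix C proves their lower bounds and Proposition 1. Appendix D lists limitations.

**Appendix notation conventions.** Intervals of ages contain integers only. Let
$$G=\int\nabla_\theta y_s(x,0)\nabla_\theta y_s(x,0)^\top dF,\qquad I(\zeta)=G^{-1}\int\zeta(x)\nabla_\theta y_s(x,0)\,dF .$$
By Assumption 1, the eigenvalues of $G$ are at least $\kappa^2$. Also, $I(\psi)$ is the first unit vector. We often use $(\sigma^2v)^{2/3}=v^2\lambda^{4/3}$ and $(\sigma v^2M)^{2/3}=v^2(\lambda M)^{2/3}$.

## A Projection and Pilot Estimation

### A.1 Reduction to linear functionals

**Lemma 1.** *There is $B_0>0$, depending only on the constants in Assumption 1, such that the following holds whenever $\|\zeta\|_\infty\le B_0$. The minimizer $\vartheta=\Pi(\zeta)$ of $\mathcal L(\theta)=\|\zeta-y_s(\cdot,\theta)\|_2^2$ is unique, and*
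$$\mathcal L(\theta)-\mathcal L(\vartheta)\ge\tfrac12\kappa^2|\theta-\vartheta|^2,\qquad |\vartheta-I(\zeta)|\le\min\{\tfrac14,C\|\zeta\|_\infty\}\,|I(\zeta)| .$$

*Proof.* Let $\vartheta$ be any minimizer and put $\delta=\zeta-y_s(\cdot,\vartheta)$. Comparison with $\theta=0$ gives $\|\delta\|_2\le\|\zeta\|_2$, and hence $\kappa|\vartheta|\le2\|\zeta\|_2$. For small $B_0$ the minimizer is interior, so $\delta$ is orthogonal to $\nabla_\theta y_s(\cdot,\vartheta)$. Taylor's formula gives
$$\mathcal L(\theta)-\mathcal L(\vartheta)=\|y_s(\cdot,\theta)-y_s(\cdot,\vartheta)\|_2^2-2\langle\delta,y_s(\cdot,\theta)-y_s(\cdot,\vartheta)\rangle\ge(\kappa^2-C\|\zeta\|_2)|\theta-\vartheta|^2 .$$
This proves uniqueness and the first inequality. Similarly,
$$GI(\zeta)=\langle y_s(\cdot,\vartheta),\nabla_\theta y_s(\cdot,0)\rangle+\langle\delta,\nabla_\theta y_s(\cdot,0)-\nabla_\theta y_s(\cdot,\vartheta)\rangle=G\vartheta+O(\|\zeta\|_2|\vartheta|).$$
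For small $B_0$ this implies $|\vartheta|\le2|I(\zeta)|$, and then the second inequality. ∎

**Lemma 2.** *Let $\hat\mu$ be a random finite signed measure. Suppose that $\mathbb E\{\hat\mu(\varphi)-\int\varphi\zeta_0\,dF\}^2\le R$ for each fixed $\varphi$ with $\|\varphi\|_\infty\le1$. Then the estimator (2) satisfies $\mathbb E|\hat\theta-\theta_0|^2\le CR$.*

*Proof.* Put $X(\theta)=\hat\mu(y_s(\cdot,\theta))-\int y_s(\cdot,\theta)\zeta_0\,dF$. Since $\hat\theta$ minimizes $\mathcal L-2X$, Lemma 1 gives
$$\tfrac12\kappa^2|\hat\theta-\theta_0|^2\le2\{X(\hat\theta)-X(\theta_0)\}\le2|\hat\theta-\theta_0|\sup_\Theta|\nabla X| .$$
The Sobolev embedding $H^p(\Theta)\subset C(\Theta)$ gives $\sup|\nabla X|^2\le C\sum_{|\mathbf j|\le p+1}\int_\Theta(\partial^{\mathbf j}X)^2d\theta$. Take expectations and apply the hypothesis to $\varphi=\partial_\theta^{\mathbf j}y_s(\cdot,\theta)/A$. ∎

### A.2 The pilot estimator

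Call an observation *fresh* if $b_u=1$ under (6). With independent inputs, all observations are fresh. On the cube, let $h$ be the power of two in $(w^{-1/d}/2,\,w^{-1/d}]$.

**Lemma 3.** *Let $N$ be an integer with $\max(w,\lambda)\le N\le T/2-1/v$. There are random functions $g$ and $Z$, depending only on the fresh observations of age at least $N$, such that $g$ is computable from the data and*
$$|\zeta_u(x)-g(x)|\le Z(x)\quad(u<N),\qquad \mathbb EZ(x)^2\le C(vN)^2 .$$
*On the cube, $Z$ is constant on each dyadic cube of side $h$. On each such cube, $\zeta_u-g$ is Lipschitz with constant $Z/h$ for every $u<N$.*

*Proof.* For $d=0$, let $g(x)$ be the youngest fresh response at $x$ with age at least $N$, or $0$ if there is none. The age minus $N$ is dominated by a geometric variable of mean $2M$. If the response exists, the error is at most $v$ times its age plus its absolute noise. It fails to exist with probability at most $e^{-1/(2\Delta)}\le C\Delta^2$, and then the error is at most $B$. Take $Z$ to be this error bound.

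For $d\ge1$, fix interior points of the unit cube that are unisolvent for polynomials of degree at most $\lceil\alpha\rceil-1$. By continuity, they have disjoint neighborhoods such that interpolation at one arbitrary point from each is uniformly bounded from $\ell_\infty$ to $C^1$. Call a dyadic cube *covered* if each of its rescaled neighborhoods contains a fresh input of age in $[N,2N)$.

For a dyadic cube $Q$ of side $h$, take the smallest covered dyadic cube containing it, and call its side $H$. On $Q$, let $g$ be the polynomial that interpolates the youngest such response in each neighborhood. If there is no covered ancestor, put $g=0$ and $H=2$. For dyadic $t\in[h,1]$,
$$\mathbb P(H>t)\le Ce^{-cNt^d}\le Ce^{-c'(t/h)^d}.$$
Hence $\mathbb EH^{2\alpha}\le Ch^{2\alpha}\le C\Delta^2$.

On the covered cube, $\zeta_u$ differs from its Taylor polynomial by a function of size at most $CH^\alpha$ and Lipschitz constant at most $CH^{\alpha-1}$. The interpolated responses differ from that polynomial by at most $CH^\alpha+2vN+\sigma\epsilon^*$. Here $\epsilon^*$ is the largest absolute value of the boundedly many noise variables involved. Stability of interpolation gives both pointwise claims with $Z=C(H^\alpha+vN+\sigma\epsilon^*)$. They also hold when $H=2$, with $\epsilon^*=0$. The selection depends only on the design, so $\mathbb E(\epsilon^*)^2\le C$. Finally, $\sigma\le vN$. ∎

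## B Proofs of the Upper Bounds

Fix $\varphi$ with $\|\varphi\|_\infty\le1$, and write $\mu_u=\int\varphi\zeta_u\,dF$. Let $\bar\mu_E$ be its average over $u\in E$. By Lemma 2, it suffices to bound $\mathbb E(\hat\mu(\varphi)-\mu_0)^2$. Each estimator below has mean $\bar\mu_{[0,n)}$, and so has bias at most $vn$. Each uses $N\le C/v$, so Lemma 3 applies when $C_0$ is large.

### B.1 Theorem 1 when $d\ge2$ or $\lambda\ge w/4$

Given the pilot, the terms in (3) are independent and $\hat\mu_E(\varphi)$ has mean $\bar\mu_E$. By Lemma 3,
$$\operatorname{Var}\hat\mu_E(\varphi)\le C(vN)^2/|E|.\tag{7}$$
Take $N=\lceil w+\lambda\rceil$, $n=\lceil N^{2/3}\rceil$ and $E=[0,n)$. The mean squared error is at most $Cv^2(w+\lambda)^{4/3}$, as required. ∎

### B.2 Theorem 1 when $d=1$ and $\lambda<w/4$

Use (4) with $N=1/h\in[w,2w)$ and $n=\lceil(w^2/L)^{1/3}\rceil$. Then
$$J\ge\log_2\frac{w}{\max(n,\lambda)}-1\ge cL .$$
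Let $\bar f=n^{-1}\sum_{u<n}(\zeta_u-g)$. Given all observations of age at least $n$, the mean of (4) is
$$\int\varphi g\,dF+\sum_t\int\varphi\bar fK_t\,dF.\tag{8}$$
Since $\sum_t\mathbb EK_t(x)=1$, the mean of (8) given the pilot is $\bar\mu_{[0,n)}$. Its summands are then independent, and the one with $t\in[\ell,2\ell)$ is bounded by $Z(x_t)/(J\ell)$. So (8) has variance at most
$$\sum_\ell\frac{C\Delta^2}{J^2\ell}\le\frac{C\Delta^2}{J^2n}.$$

The expected conditional variance of (4) is at most $n^{-2}\sum_{u<n}\mathbb ES_u^2$. Fix $u<n$ and $t\in[\ell,2\ell)$. If $K_t(x_u)\ne0$, then $x_u$ and $x_t$ lie in one dyadic interval of length $h$ and are within $h\ell/N$ of each other. Lemma 3 and $\sigma\le v\ell$ give
$$|r_u-r_t|\le\ell\,\{2v+Z(x_u)/N+v|\epsilon_u|+v|\epsilon_t|\}.$$
Put $Y=3v+Z(x_u)/N+v|\epsilon_u|$, so that $\mathbb EY^2\le Cv^2$.

Given the pilot, $x_u$ and $\epsilon_u$, the summands of $S_u$ are independent, and $K_t(x_u)\neq0$ with probability $h_\ell$. Summand $t$ therefore has absolute mean at most $Y/J$. Its second moment is at most $CY^2/(J^2h_\ell)=CY^2N^2/(J^2\ell)$. There are $\ell$ summands at each of $J$ scales, and fewer than $N$ in all. Thus
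$$\mathbb ES_u^2\le C\,\mathbb EY^2\,\Big(\frac{N^2}{J^2}+\frac{N^2}J\Big)\le \frac{C\Delta^2}J .$$
The mean squared error is at most $v^2n^2+C\Delta^2/(Ln)\le Cv^2w^{4/3}L^{-2/3}$. ∎

### B.3 Theorem 1 when $d=0$ and $\lambda<M/4$

Let $\ell_0=\lceil\max(1,\lambda)\rceil$, and let $k$ be least with $2^k\ell_0\ge M$. Use (5) with
$$N=2^{k+1}\ell_0<4M,\qquad n=\min\{\ell_0,\lceil(\ell_0M)^{1/3}\rceil\}.$$
We have $\mathbb EU_j(\varphi)=\bar\mu_{E_{j-1}}-\bar\mu_{E_j}$, so the mean of (5) telescopes to $\bar\mu_{[0,n)}$.

Put $\ell=|E_j|$. Each term $M\mathbf 1\{x_u=x_t\}\varphi(x_u)(y_u-y_t)$ of $U_j$ has second moment at most $CM(v\ell)^2$. Two terms that share one index have covariance at most $C(v\ell)^2$ in absolute value. Terms with no common index are independent. Both blocks have size at most $2M$, so
$$\operatorname{Var}U_j(\varphi)\le C(v\ell)^2\Big(\frac M{|E_{j-1}|\ell}+\frac1{|E_{j-1}|}+\frac1\ell\Big)\le\frac{Cv^2M\ell}{|E_{j-1}|}.$$
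This is at most $Cv^2M$ for $j\ge1$, and at most $Cv^2\{M+(\ell_0M)^{2/3}\}$ for $j=0$.

The variables $U_i$ and $U_j$ are independent when $|i-j|\ge2$. Hence the variance of their sum is at most three times the sum of their variances. By (7), $\operatorname{Var}\hat\mu_{E_k}(\varphi)\le Cv^2M$. Since $k\le C\log M$ and $n^2\le4(\ell_0M)^{2/3}$, the mean squared error is at most $Cv^2\{M\log M+(\lambda M)^{2/3}\}$. ∎

### B.4 Theorem 2

Use the design (6). Put $n=\lceil\ell^{2/3}\rceil$, $m=\lceil w/\ell\rceil$ and $N=n+m\ell\le2m\ell$. Define
$$D_u=4(1-b_u)b_{u+\tau_u}\varphi(x_u)(y_u-y_{u+\tau_u}),\qquad V_u=\int\varphi g\,dF+2b_u\varphi(x_u)r_u .$$
When $b_u=0$ and $b_{u+\tau_u}=1$, the two inputs coincide. Hence $\mathbb ED_u=\mu_u-\ell^{-1}\sum_{j=1}^\ell\mu_{u+j}$.

Consider a random walk on ages that starts uniformly on $[0,n)$ and has steps uniform on $\{1,\dots,\ell\}$. Let $\pi_k$ be its law after $k$ steps. Set
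$$\rho=\sum_{k=0}^{m-1}\Big(1-\frac km\Big)\pi_k,\qquad q=\frac1m\sum_{k=1}^m\pi_k,\qquad \hat\mu(\varphi)=\sum_u\rho_uD_u+\sum_uq_uV_u .$$
Both weight sequences are supported on $[0,N)$. With $e_k=\sum_u\pi_k(u)\mu_u$, the mean is
$$\sum_{k=0}^{m-1}\Big(1-\frac km\Big)(e_k-e_{k+1})+\frac1m\sum_{k=1}^me_k=e_0=\bar\mu_{[0,n)} .$$

A walk started at $0$ visits $i\in[1,\ell]$ with probability $\ell^{-1}(1+1/\ell)^{i-1}\le3/\ell$. For $i>\ell$, the visiting probability is the average of the preceding $\ell$ values. Hence $\sum_{k\ge1}\pi_k(u)\le3/\ell$ for every $u$, and
$$\sum_u\rho_u^2\le\frac2n+\frac{6m}\ell,\qquad\sum_uq_u^2\le\frac3{m\ell}.$$

The vectors $\omega_u=(\tilde x_u,b_u,\tau_u,\epsilon_u)$ are independent. The variable $D_{u,j}=\mathbf 1\{\tau_u=j\}D_u$ depends only on $\omega_u$ and $\omega_{u+j}$, and
$$|D_{u,j}|\le4v\ell\,\mathbf 1\{\tau_u=j\}(1+|\epsilon_u|+|\epsilon_{u+j}|).$$
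For $u<t$, the variables $D_{u,j}$ and $D_{t,i}$ are independent unless $u+j\in\{t,t+i\}$. This leaves at most $2\ell$ pairs $(j,i)$, and none if $t-u>\ell$. Each such pair has covariance at most $Cv^2$ in absolute value. Also $\operatorname{Var}D_u\le C(v\ell)^2$. The covariance matrix of $(D_u)$ therefore has absolute row sums, and so operator norm, at most $C(v\ell)^2$.

Given the pilot, the $V_u$ with $u<N$ are independent with means $\mu_u$. Their expected conditional variances are at most $C(vN)^2$. The mean squared error is thus at most
$$Cv^2\Big(n^2+\frac{\ell^2}n+m\ell+\frac{N^2}{m\ell}\Big)\le Cv^2(\lambda^{4/3}+w).\qquad∎$$

## C Proofs of the Lower Bounds

Below, $c_1$ is a small constant on which the constants $C$ do not depend. The thresholds $w_0$ and $\Delta_0$ are chosen after $c_1$.

### C.1 A testing lemma

We compare a random path $\zeta_u=\delta_u$ with the path $\zeta_u=\delta_u+a(u)\psi$, where $a\ge0$ is deterministic. Call the pair *admissible* if both paths lie in $\mathcal Z$ almost surely and $\mathbb E|I(\delta_0)|^2\le a(0)^2/512$.

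**Lemma 4.** *(a) Suppose that the pair is admissible and that the two laws of the data are within total variation $1/2$. Then every estimator has worst-case mean squared error at least $a(0)^2/128$.*

*(b) Let the inputs be independent. Let $\delta$ be linear in independent coefficients $\xi$, each with density $\cos^2(\pi t/2)$ on $[-1,1]$. Let $\mathcal G$ be an event determined by the inputs. Suppose that on $\mathcal G$ there is a finitely supported vector $\mathbf s$, also determined by the inputs, such that adding $\mathbf s$ to $(\xi,\epsilon)$ raises each $y_u$ by $a(u)\psi(x_u)$. Then the total variation distance between the two laws is at most*
$$\mathbb P(\mathcal G^c)+2\big(\mathbb E\,\mathbf 1_{\mathcal G}|\mathbf s|^2\big)^{1/2}.$$

*Proof.* (a) With probability at least $7/8$, we have $|I(\delta_0)|\le a(0)/8$. On this event, Lemma 1 gives $|\theta_0|\le5a(0)/32$ under the first path and $|\theta_0|\ge21a(0)/32$ under the second. The test that compares $|\hat\theta|$ with $13a(0)/32$ has error probabilities summing to at least $1/2$. So under one of the two priors, $|\hat\theta-\theta_0|\ge a(0)/4$ with probability at least $1/8$.

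(b) For the stated density and for the standard normal density,
$$\int\big(\sqrt{f(t-s)}-\sqrt{f(t)}\big)^2dt\le s^2\int\{(\sqrt f)'\}^2dt\le4s^2 .$$
Squared Hellinger distance is subadditive over products. Hence $(\xi,\epsilon)$ and $(\xi,\epsilon)+\mathbf s$ are within total variation $2|\mathbf s|$. Given inputs in $\mathcal G$, the two response vectors are images of these vectors under the same linear map. Average over the inputs and apply the Cauchy–Schwarz inequality. ∎

### C.2 Bounds for every design

These two bounds complete the proof of Theorem 2. The first also supplies the noise term in Theorem 1.

**The term $v^2\lambda^{4/3}$.** We may assume $\lambda\ge1$, since otherwise the other terms dominate. Take $\delta=0$, $n=\lceil\lambda^{2/3}\rceil$ and $a(u)=c_1v(n-u)_+$. Since $a(0)\le2c_1$, the pair is admissible for small $c_1$. For any design, the chain rule bounds the Kullback–Leibler divergence by
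$$\sum_u\frac{A^2a(u)^2}{2\sigma^2}\le4A^2c_1^2.$$
Apply Pinsker's inequality and Lemma 4(a).

**The term $v^2w$.** On the cube, put $k=\lceil w^{1/d}\rceil$ and divide $\Omega$ into cells $Q$ of side $1/k$, with centers $c_Q$. Fix a smooth $\chi\ge0$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Put $z_Q(x)=k(x-c_Q)$ and $\chi_Q=\chi\circ z_Q$. At most $2^d$ of these functions are nonzero at any point, and $vwk^\alpha\le2^\alpha$. For $d=0$, the cells are single points and the $\chi_Q$ are their indicators.

Since $\|\psi\|_2\ge\kappa$ and $|\psi|\le A$, the set $\{|\psi|\ge\kappa/2\}$ has measure at least $c$. On the cube, $\psi$ is also Lipschitz. So for large $w$, at least $c_2w$ cells satisfy $|I(\chi_Q)|\ge c/w$, where $0<c_2\le1$ is a constant. Every cell satisfies $|I(\chi_Q)|\le C/w$.

Let $n=\lfloor c_2w/2^{d+1}\rfloor$, take independent random signs $\xi_Q$, and put
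$$\zeta_u=\eta v(n-u)_+\sum_Q\xi_Q\chi_Q .$$
This path lies in $\mathcal Z$ for a small constant $\eta$. Under any design, the likelihood of the realized data involves at most $2^dn\le c_2w/2$ signs. The other signs remain independent and uniform under the posterior. The Bayes risk for $I(\zeta_0)$ is therefore at least $c(vn)^2w/w^2\ge c'v^2w$.

By Lemma 1,
$$\mathbb E|\theta_0-I(\zeta_0)|^2\le C\Delta^2\,\mathbb E|I(\zeta_0)|^2\le C\Delta^2v^2w .$$
For small $\Delta_0$, the triangle inequality transfers the lower bound to $\theta_0$. ∎

### C.3 Independent inputs on the cube

Put $L_1=L$, and $L_d=1$ for $d\ge2$. Let
$$n=\lfloor c_1(w^2/L_d)^{1/3}\rfloor,\qquad a(u)=\frac{v(n-u)_+}{2A}.$$
We prove a lower bound of order $v^2n^2$. Keep the cells of Appendix C.2, and call $\{x:z_Q(x)\in(-1,1)^d\}$ the *patch* of $Q$.

**The prior.** Let $W$ be the largest power of two not exceeding $c_0w$, where $c_0\le1$ is fixed in Lemma 5 and depends only on $d$. A *level* is a power of two $\ell$ with $n\le\ell\le W/2$. Put $\Psi_\ell(u)=\min\{\ell,(2\ell-u)_+\}$ and
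$$\delta_u(x)=\eta v\sum_\ell\Psi_\ell(u)\sum_Q\chi_Q(x)\sum_{\mathbf j\in\mathbb N_0^d}2^{-|\mathbf j|}\,\xi_{\ell,Q,\mathbf j}\,z_Q(x)^{\mathbf j},$$
with coefficients as in Lemma 4(b).

On $[-1,1]^d$, derivatives of $z^{\mathbf j}$ of a fixed order grow only polynomially in $|\mathbf j|$. So for each level, the sum over $Q$ has supremum norm at most $C$ and Hölder norm at most $Ck^\alpha$. At each step, at most one $\Psi_\ell$ changes, and it changes by $1$. Moreover, $\sum_\ell\Psi_\ell\le w$. For a small constant $\eta$, the path $\delta$ therefore has drift at most $v/2$ and Hölder norm at most $B/2$. The same bounds hold for $a\psi$.

The coefficients are independent and centered, so $\mathbb E|I(\delta_0)|^2\le C(vw)^2k^{-d}\le Cv^2w$. Since $n^2/w\to\infty$ as $w\to\infty$, uniformly in $\sigma$, the pair is admissible.

**Moving one response.** Fix $u<n$, and let $Q$ be the cell of $x_u$. Write $z_t=z_Q(x_t)$. The *rivals at level $\ell$* are the ages $t\ne u$ with $t<2\ell$ whose inputs lie in the patch of $Q$. For a rival, put $R_t=3\sqrt d/|z_t-z_u|\ge1$. The polynomial
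$$P(z)=\prod_{t\text{ rival}}\frac{\langle z-z_t,\,z_u-z_t\rangle}{|z_u-z_t|^2}=\sum_{\mathbf j}P_{\mathbf j}z^{\mathbf j}$$
equals $1$ at $z_u$ and vanishes at every rival. The norm $\sum_{\mathbf j}2^{|\mathbf j|}|P_{\mathbf j}|$ is submultiplicative, and factor $t$ has norm at most $R_t$.

Add $2^{|\mathbf j|}P_{\mathbf j}/(\eta v\ell)$ to each $\xi_{\ell,Q,\mathbf j}$. This changes $y_t$ by $\ell^{-1}\Psi_\ell(t)\chi_Q(x_t)P(z_t)$, which is $1$ for $t=u$ and $0$ for every other age. At the best level, this shift has Euclidean norm at most $C\Gamma_u/\Delta$, where
$$\Gamma_u=\min_\ell\ \frac W{2\ell}\prod_{t\text{ rival at level }\ell}R_t .$$

A low level has few rivals but a small amplitude. The next lemma shows that this choice makes clusters of rivals no more costly than a single close rival.

**Lemma 5.** *If $c_0$ is small enough, then $\mathbb P(\Gamma_u>\gamma)\le(2/\gamma)^{1+d}$ for $2<\gamma\le W/(2n)$.*

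*Proof.* Condition on $x_u$ and put $\beta_0=2/\gamma$. Consider sequences of distinct ages $t_1,\dots,t_j$, all different from $u$, whose inputs lie in the patch. Write $\beta_i=\beta_0R_{t_1}\cdots R_{t_i}$. Such a sequence is a *chain* if $\beta_{i-1}<1$ and $t_i<\beta_{i-1}W$ for every $i\le j$. It is *complete* if $\beta_j\ge1$.

Suppose that $\Gamma_u>\gamma$, and take an incomplete chain, possibly empty. Choose the power of two $\ell$ with $\beta_jW/2<2\ell\le\beta_jW$. It is a level, because $2n\le W/\gamma<2\ell\le W$. If all its rivals belonged to the chain, then
$$\Gamma_u\le\frac W{2\ell}\cdot\frac{\beta_j}{\beta_0}<\gamma,$$
a contradiction. So some further rival extends the chain. There are finitely many ages, and hence a complete chain exists.

We bound the probability of that event by a first moment. For $t\ne u$ and $r\ge1$,
$$\mathbb P(x_t\in\text{patch},\ R_t\ge r)\le C_dr^{-d}/w,$$
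where $C_d\ge1$ depends only on $d$. Let $\Phi(\beta)=\min(1,\beta^{1+d})$. For $\beta_0\le\beta<1$, integration of this tail gives
$$\mathbb E\big[\mathbf 1\{x_t\in\text{patch}\}\Phi(\beta R_t)\big]\le\frac{C_d}w\Big(\beta^{1+d}+\int_1^{1/\beta}(1+d)\beta^{1+d}\,dr\Big)\le\frac{(d+2)C_d\,\beta^d}{w}.$$
At most $2\beta W$ ages are smaller than $\beta W$. With $c_0=1/\{2(d+2)C_d\}$, we obtain
$$\sum_{t<\beta W,\ t\ne u}\mathbb E\big[\mathbf 1\{x_t\in\text{patch}\}\Phi(\beta R_t)\big]\le\Phi(\beta).\tag{9}$$

Give each chain the weight $\Phi(\beta_j)$, where $j$ is its length. Let $X_j$ be the total weight of the chains of length $j$ and of the complete chains of smaller length. The input at a new age is independent of the inputs in a given chain, so (9) gives $\mathbb EX_{j+1}\le\mathbb EX_j$. If a complete chain exists, then $X_W\ge1$. Its probability is therefore at most $X_0=\Phi(\beta_0)$. ∎

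**Moving all recent responses.** Let $\gamma_*=W/(2n)$. Let $\mathcal G$ be the event that $\Gamma_u\le\gamma_*$ for all $u<n$ and that no cell contains three of $x_0,\dots,x_{n-1}$. Lemma 5 and a union bound give
$$\mathbb P(\mathcal G^c)\le n(4n/W)^2+n^3/w^2\le Cc_1^3 .$$

For each $u<n$, we must raise $y_u$ by $a(u)\psi(x_u)$, which is at most $vn$ in absolute value. We can scale the shift above or, if $\sigma>0$, shift $\epsilon_u$. The cheaper option has norm at most $C(n/w)\min(\Gamma_u,w/\lambda)$, with $w/0=\infty$. Let $\mathbf s$ be the sum of these shifts.

Inputs in different cells use different coordinates, and on $\mathcal G$ each cell holds at most two of these inputs. Thus
$$\mathbb E\,\mathbf 1_{\mathcal G}|\mathbf s|^2\le\frac{Cn^2}{w^2}\sum_{u<n}\mathbb E\min(\Gamma_u,\gamma_*,w/\lambda)^2 .$$
By Lemma 5, each expectation is at most $4+C\int_2^{\bar\gamma}\gamma^{-d}d\gamma$, where $\bar\gamma=\max\{2,\min(w,w/\lambda)\}$. This is at most $CL_d$. Therefore
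$$\mathbb E\,\mathbf 1_{\mathcal G}|\mathbf s|^2\le Cn^3L_d/w^2\le Cc_1^3 .$$
For small $c_1$, Lemma 4 gives $\mathcal R_{\rm iid}\ge cv^2w^{4/3}L_d^{-2/3}$. ∎

### C.4 Independent inputs on a finite set

For a power of two $n\le M/2$, use the prior
$$\delta_u(x)=\frac v2\Big\{(n-u)_+\,\xi_{*,x}+\sum_\ell\Psi_\ell(u)\,\xi_{\ell,x}\Big\},$$
where $\ell$ runs over the powers of two in $[n,M/2]$. The time profiles vary on disjoint intervals. Hence the drift is at most $v/2$, the supremum norm is at most $\Delta/2$, and $\mathbb E|I(\delta_0)|^2\le Cv^2M$.

We use one basic shift. Given $2n\le t\le M$, let $\ell$ be the largest power of two not exceeding $t/2$. Adding $2/(v\ell)\le8/(vt)$ to $\xi_{\ell,x}$ raises the path at $x$ by $1$ at all ages below $n$. It leaves the path unchanged at all ages from $t$ onward. Call this the *level shift before $t$*.

**The term $v^2(\lambda M)^{2/3}$.** We may assume that $\lambda\le M$ and $(\lambda M)^{2/3}\ge M\log M$, since otherwise another term dominates. Let $n$ be the largest power of two not exceeding $c_1(\lambda M)^{1/3}$. Then $n\le\lambda$, and the profile $a(u)=v(n-u)_+/(2A)$ gives an admissible pair for large $M$.

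For $u<n$, let $t$ be the smallest other age at which $x_u$ is observed, capped at $M$. If $t\ge2\lambda$, move $y_u$ by a multiple of the level shift before $t$. Otherwise shift $\epsilon_u$. In both cases no other response changes, and the norm is at most $Cn/\max(t,\lambda)$. Different ages $u$ use different coordinates.

Since $\mathbb P(t=j)\le1/M$ for $j<M$, we have $\mathbb E\max(t,\lambda)^{-2}\le C/(\lambda M)$. Thus
$$\mathbb E|\mathbf s|^2\le Cn^3/(\lambda M)\le Cc_1^3,$$
and Lemma 4 gives the bound.

**The term $v^2M\log M$.** Let $n$ be the largest power of two not exceeding $M^{3/5}$. Put
$$\Lambda=c_1\sqrt{M/\log M},\qquad a(u)=v\Lambda\log_+\frac n{u+\sqrt M}.$$
The profile vanishes for $u\ge n$ and changes by at most $c_1v$ per step. Moreover, $a(0)^2\asymp c_1^2v^2M\log M$. So the pair is admissible for large $M$.

Let $\mathcal G$ be the event that no input occurs three times at ages below $2n$. Then $\mathbb P(\mathcal G^c)\le8n^3/M^2\le8M^{-1/5}$.

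On $\mathcal G$, consider an input $x$ whose youngest observation has age $u<n$. If $x$ has a second observation at an age $u'<2n$, put
$$m=m_{u,u'}=\frac{a(u)-a(u'\wedge n)}{(u'\wedge n)-u}.$$
Otherwise put $m=0$. Let $t$ be the first age from $2n$ onward at which $x$ is observed, capped at $M$. Add $2m\psi(x)/v$ to $\xi_{*,x}$, and apply $\{a(u)-m(n-u)\}\psi(x)$ times the level shift before $t$.

This raises $y_u$ by $a(u)\psi(x)$. If $u'<n$, it raises $y_{u'}$ by $a(u')\psi(x)$. If $n\le u'<2n$, the multiple of the level shift is zero, so $y_{u'}$ is unchanged. All other responses are unchanged. Since $n\le t$, the squared norm of the shift is at most $Cv^{-2}\{m^2+a(u)^2/t^2\}$.

Two given ages share an input with probability $1/M$, and $\mathbb Et^{-2}\le C/(Mn)$. Summing over inputs gives
$$\mathbb E\,\mathbf 1_{\mathcal G}|\mathbf s|^2\le\frac C{v^2M}\Big\{\sum_{u<n}\ \sum_{u<u'<2n}m_{u,u'}^2+\frac1n\sum_{u<n}a(u)^2\Big\}.\tag{10}$$
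We bound three parts of the bracket, using $\sum_{u<n}\log^2\{n/(u+1)\}\le2n$.

First, the last term is at most $2v^2\Lambda^2$.

Second, for $u'>n$ we have
$$m_{u,u'}=\frac{a(u)}{n-u}\le\frac{2v\Lambda}n\Big(1+\log\frac n{u+1}\Big).$$
These pairs contribute at most $Cv^2\Lambda^2$.

Third, for $u'=u+j\le n$ we have $m_{u,u'}\le v\Lambda j^{-1}\log\{1+j/(u+\sqrt M)\}$. These pairs contribute at most
$$v^2\Lambda^2\sum_{u<n}\frac1{u+\sqrt M}\int_0^\infty\frac{\log^2(1+r)}{r^2}\,dr\le Cv^2\Lambda^2\log M .$$

Hence (10) is at most $C\Lambda^2(\log M)/M=Cc_1^2$. Lemma 4 gives $\mathcal R_{\rm iid}\ge cv^2M\log M$. This completes the proof of Theorem 1. ∎

### C.5 Proof of Proposition 1

Write $x^{(1)}$ for the first input coordinate. Fix a smooth function $\chi_0$ with compact support in $(0,1)$ and integral $1$. Let $n=\lceil v^{-2/3}\rceil$ and $a(u)=c_1v(n-u)_+$. For small constants $\eta$ and $c_1$, both paths
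$$\zeta_u(x)=\eta\{x^{(1)}-\tfrac12\},\qquad\zeta'_u(x)=\eta\{x^{(1)}-\tfrac12+a(u)\chi_0(x^{(1)})\psi(x)\}$$
lie in $\mathcal Z$. The simulator does not depend on $x^{(1)}$, so $I(\zeta_0)=0$ and $|I(\zeta_0')|=\eta a(0)$. By Lemma 1, the two targets are at least $3\eta a(0)/4$ apart.

Condition on the other input coordinates, which fixes $\psi(x)$. For small $c_1$, the map $r\mapsto r+a(u)\psi(x)\chi_0(r)$ is a diffeomorphism of $[0,1]$. It sends the uniform law to a law with density $1+O(a(u))$. The two conditional laws of $y_u$ therefore have squared Hellinger distance at most $Ca(u)^2$, since adding noise cannot increase this distance.

The sum over $u$ is at most $Cc_1^2v^2n^3\le Cc_1^2$. For small $c_1$, the two laws of the available data are within total variation $1/2$. Le Cam's two-point bound gives a mean squared error of at least $c\,a(0)^2\ge c'v^{2/3}$. ∎

## D Limitations and Scope

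The risk is the worst-case error at a given time. The upper bounds hold at every time after a warm-up of order $1/v$, so they also bound time averages after that point. We do not claim matching lower bounds for time averages.

We treat one observation per step, a uniform design distribution, and drift that does not react to the inputs. For nonlinear simulators, the response must stay near a nominal run. The estimators use $v$, $\sigma$ and $\alpha$, and the constants may grow quickly with $d$ and $\alpha$. We report no experiments.

Proposition 1 requires its stated condition on the simulator. It does not cover data-driven restarts, whose times can carry information about the omitted coordinate. Abrupt changes lie outside the class $\mathcal Z$, although all the lower bounds remain valid for any larger class.
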